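\documentclass[final]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\DL}{D_{\mathrm{LYRRC}}}
\newcommand{\PL}{P_{\mathrm{LYRRC}}}

\begin{document}
\title{Latency Optimality of LYRRC at Equal Power:
A Short Proof for Exponential Power Costs
and a Single-User Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A massive MIMO link with retransmissions must choose both its target error rate and its transmission rate. Du, Sun, Shroff and Sabharwal proposed a closed-form choice, LYRRC, for constant arrivals in i.i.d.\ Rayleigh fading. Their main theorem states that its latency exceeds the optimum by asymptotically $\epsilon_o^2$, where $\epsilon_o$ is its target error rate. We show that this statement is false as printed: in their single-user model with a fixed channel estimation error and positive utilization, LYRRC needs infinite power on a large array. We then give a short, elementary proof of a corrected theorem. If power is exponential in the rate, as in their decoupled multiuser model or with perfect channel knowledge, and LYRRC is compared with the best policy using no more average power than it does, then the gap is $(1+o(1))\epsilon_o^2$. Neither condition can simply be dropped. The same tools prove their latency scaling for the decoupled multiuser model under the original power budget. In the single-user model with estimation error and positive utilization, the excess latency carries an extra factor logarithmic in the number of antennas.
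\end{abstract}

\section{Introduction}\label{sec:intro}
Low-latency wireless services lose time in two ways. Packets wait in a buffer, and packets that fail to decode are sent again. With limited average power, reducing one loss tends to increase the other. A large base-station array makes decoding failures rare, so one may hope that a very simple controller is then nearly optimal.

Du, Sun, Shroff and Sabharwal~\cite{du} proposed such a controller, Large-arraY Reliability and Rate Control (LYRRC). It sends up to twice the arrival rate, at an explicit target error rate $\epsilon_o$. Their main result~\cite[Theorem~2]{du} compares its latency with the minimum latency $D^*$ as the number of antennas $M$ grows:
\begin{equation}
\DL-D^*\cong\epsilon_o^2 . \label{equ:claim}
\end{equation}

We cannot prove~\eqref{equ:claim} as printed, because it is false. The argument in~\cite[Appendix~C]{du} bounds the power needed at twice the arrival rate through an expression that is negative for large $M$ at any positive utilization. That rate is then unattainable at any power. Moreover, the argument bounds the gap only from above, and it checks the power constraint only in the limit. This paper corrects the statement and proves both directions of the corrected version. Throughout, arrivals are constant, the buffer is infinite, fading is i.i.d.\ Rayleigh, and the utilization is a fixed $\rho\in[0,1)$, as in~\cite[Section~IV]{du}. Our contributions are these:
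\begin{itemize}
\item For a power cost exponential in the rate, we prove~\eqref{equ:claim} with $D^*$ taken at the average power that LYRRC consumes (Theorem~\ref{thm:main}). This power exceeds the nominal budget by less than any inverse power of $M$. The proof rests on one observation: the error rate is superpolynomially small, while its relative sensitivity to power is only $O(M)$. Holding packets back therefore cannot save enough power to be worthwhile.

\item For the same costs, we prove $D^*-1\cong\epsilon_o$ under the exact nominal budget (Theorem~\ref{thm:scaling}). One argument covers perfect channel knowledge and the decoupled multiuser model with any positive number of pilots (Theorem~\ref{thm:mu}). It needs none of the variance estimates, inverse-Wishart moments or Taylor expansion of~\cite{du}.

\item For the single-user model with fixed estimation error and $\rho>0$, we find the true asymptotics of $D^*-1$, which contradict Theorems~1--3 of~\cite{du} as printed (Theorem~\ref{thm:su}). We also show that~\eqref{equ:claim} can fail for exponential costs if the powers are not matched (Proposition~\ref{prop:budget}). The proofs of the positive results do not use this part.
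\end{itemize}

{\sl Related Work:}
The closest work is~\cite{du}, and we know of no other proof or correction of its main theorem. The model, the policy, the Jensen argument for Theorem~\ref{thm:lower} and the birth--death calculation in Lemma~\ref{lem:rules} come from there; we reprove what we use. The tradeoff between power and delay was studied by Berry and Gallager~\cite{bg}, and with retransmissions by Bettesh and Shamai~\cite{bs}. Sending the entire buffer is the familiar minimum-delay end of that tradeoff, whose neighborhood Berry analyzed~\cite{berry}. Computing queue moments from zero steady-state drift is a classical method~\cite{kingman,es}. The Gamma law of the zero-forcing gain~\cite{wsg,ghp} and the saturation of the rate under a fixed estimation error~\cite{ls} are also known. Schiessl et al.~\cite{schiessl} study delay violation probabilities in multiantenna systems with imperfect channel knowledge.

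Section~\ref{sec:model} sets up the model. Section~\ref{sec:large} presents the corrected theorem, and Section~\ref{sec:mu} applies it to multiple users. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

{\sl Notations:}
Logarithms are natural. Limits are taken as $M\to\infty$, with the utilization and the other system constants fixed. We write $f\cong g$ when $f/g\to1$. Statement and equation numbers of~\cite{du} refer to its arXiv version.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
\subsubsection{Physical Layer Model}
The base-station has $M$ antennas and serves $K$ users on $N$ subcarriers. We follow one user. Its effective channel gain is
\begin{equation}
\eta=\frac{\sigma}{M}\Big(\prod_{n=1}^N G_n\Big)^{1/N}, \label{equ:eta}
\end{equation}
where $\sigma\in(0,1]$ is the variance of an estimated channel coefficient. The $G_n$ are independent Gamma variables with density $g^{d-1}e^{-g}/(d-1)!$ and $d=M-K+1$. For $K=1$, $\sigma G_n$ is simply the squared norm of the estimated channel vector. Section~\ref{sec:mu} verifies~\eqref{equ:eta} for general $K$. Let $F_\eta$ be the CDF of $\eta$.

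\subsubsection{Buffer Dynamics with Retransmission}
Each frame brings $\lambda$ packets of size $L$, where $\lambda L=\rho N\log M$. Put
\begin{equation*}
m=e^{\lambda L/N}=M^\rho .
\end{equation*}
We measure the queue-length $Q_t\ge1$ and the transmission rate $S_t\ge0$ in units of $\lambda$; both are real-valued. For $\rho=0$ we mean this normalized model with $m=1$. Scheduling more than the buffer holds only wastes power, so we take $S_t\le Q_t$. Then
\begin{equation}
Q_{t+1}=Q_t+1-I_tS_t . \label{equ:queue}
\end{equation}
The success indicator $I_t$ is independent of the past. It equals $0$ with probability $\epsilon$, the target error rate.

\subsubsection{Transmission Power Adaptation}
Sending at rate $S$ with error rate $\epsilon$ takes power
\begin{equation}
p=\frac b\gamma\left[MF_\eta^{-1}(\epsilon)\,m^{-S}-c\right]^{-1}, \label{equ:rawpower}
\end{equation}
where $\gamma$ is the large-scale gain. If the bracket is not positive, no power achieves $\epsilon$ and we set $p=\infty$. With $\tau$ pilots of power $p_\tau$ and inter-cell interference $p_I$, the mappings of~\cite{du} are the following cases.
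\begin{itemize}
\item {\sl Decoupled multiuser}~\cite[Section~V]{du}: $b=1+K/\tau+p_I$ and $c=0$.
\item {\sl Single-user with estimation error}~\cite[(13)]{du}: $K=b=1$ and $c=1/(1+\gamma p_\tau\tau)$.
\item {\sl Single-user with perfect channel knowledge} ($\tau=\infty$): $K=b=1$ and $c=0$.
\end{itemize}
We call the power cost \emph{exponential} when $c=0$.

Fix the nominal power budget $P$. We parametrize error rates by a margin $\theta>0$:
\begin{equation}
\epsilon(\theta)=F_\eta\left[\frac{\theta}{M^{1-\rho}}\Big(\frac{b}{\gamma P}+c\Big)\right]. \label{equ:eps}
\end{equation}
This is an increasing bijection from $(0,\infty)$ to $(0,1)$. Set
\begin{equation*}
\epsilon_o=\epsilon(1),\qquad a=\frac{\epsilon_o}{1-\epsilon_o},\qquad \beta=\frac{c\gamma P}{b}.
\end{equation*}
For $c=0$, $\epsilon_o$ is exactly the target error rate of~\cite{du}. For $c>0$, two versions of that rate appear in~\cite{du}, and Section~\ref{sec:counter} treats both. Now~\eqref{equ:rawpower} reads
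\begin{equation}
p=\frac{P}{(1+\beta)\theta m^{1-S}-\beta}, \label{equ:power}
\end{equation}
which is $Pm^{S-1}/\theta$ for exponential costs.

\subsection{Latency Minimization Problem}
As in~\cite{du}, a policy consists of a constant error rate $\epsilon\in(0,\epsilon_{\max}]$ and a stationary rule $S=\mu(Q)$ under which the queue has a steady state. All expectations below are in steady state. By Little's law, the latency is $D=E[Q]$ frames. Let $D^*(P')$ be the infimum of $D$ over policies with $E[p]\le P'$. Every policy we construct has $\epsilon\to0$, so it meets the fixed reliability limit $\epsilon_{\max}$ for large $M$.

\section{Large-Array Latency-Optimal Control}\label{sec:large}
The results of this section use only two facts about the channel. Write $\nu=Nd\le NM$.

\begin{lemma}\label{lem:channel}
(i) The function $\epsilon(\theta)/\theta^\nu$ is nonincreasing.
(ii) For fixed $\theta$ and $j$, $M^j\epsilon(\theta)\to0$. In particular,
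\begin{equation}
a\cong\epsilon_o\quad\text{and}\quad \nu m^2a\to0 . \label{equ:small}
\end{equation}
\end{lemma}
\begin{proof}
Part (i) is a change of variables and part (ii) is Markov's inequality; see Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{Array-Latency Scaling Lower Bound}
Let $U=Q-S\ge0$ be the amount held back in a frame. The next lemma states what holding back costs in latency, and how little it can save in power.

\begin{lemma}\label{lem:queue}
Every policy with finite latency satisfies
\begin{align}
D&=E[S]+E[U]=\frac1{1-\epsilon}+E[U], \label{equ:identity}\\
E[m^{S-1}]&\ge1+(m-1)\epsilon-m^2E[U]. \label{equ:saving}
\end{align}
\end{lemma}
\begin{proof}
Departures balance arrivals, and each failure leaves $Q\ge2$; see Appendix~\ref{app:lemmas}.
\end{proof}

\begin{Theorem}[Latency Lower Bound]\label{thm:lower}
Let $c\ge0$. Every policy with finite latency and $E[p]\le P$ has $\theta\ge1$. Hence $D^*(P)\ge1+a$.
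\end{Theorem}
\begin{proof}
Expanding~\eqref{equ:power} as a geometric series in $m^{S-1}$ shows that $p$ is convex and nondecreasing in $S$. Since $E[S]\ge1$, Jensen's inequality shows that rate $1$ costs at most $P$. This means $\theta\ge1$. By~\eqref{equ:identity}, $D\ge1/(1-\epsilon_o)=1+a$.
\end{proof}

\subsection{Optimal Target Error Rate and Transmission Rate Control}
\begin{definition}
The \emph{rule of double} is $S=\min(Q,2)$, and the \emph{clearing rule} is $S=Q$. LYRRC~\cite{du} is the rule of double with target error rate $\epsilon_o$.
\end{definition}

\subsubsection{Performance of the Two Rules}
\begin{lemma}\label{lem:rules}
For $\epsilon<1/2$, the rule of double has
\begin{equation*}
D=1+\frac{\epsilon}{1-2\epsilon},\qquad E[m^{S-1}]=1+\frac{(m-1)\epsilon}{1-\epsilon}.
\end{equation*}
For $\epsilon<1/m$, the clearing rule has
\begin{equation*}
D=\frac1{1-\epsilon},\qquad E[m^{S-1}]=1+\frac{(m-1)\epsilon}{1-m\epsilon}.
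\end{equation*}
\end{lemma}
\begin{proof}
Both queue-lengths are geometric; see Appendix~\ref{app:lemmas}.
\end{proof}

Thus, for exponential costs and large $M$, the latency and average power of LYRRC are
\begin{equation}
\DL=1+a+\frac{a^2}{1-a},\qquad \PL=wP, \label{equ:lyrrc}
\end{equation}
where $w=1+(m-1)a$. By Lemma~\ref{lem:channel}, $w=1+o(M^{-j})$ for every $j$. For $\rho>0$, however, $w>1$, so LYRRC slightly overspends. We give its competitors the same power.

\subsubsection{Asymptotic Optimality of LYRRC}
\begin{Theorem}[Optimal Control at Equal Power]\label{thm:main}
For exponential power costs and any $\rho\in[0,1)$, we have $D^*(\PL)=1+a+o(a^2)$. Consequently,
\begin{equation*}
\DL-D^*(\PL)\cong\epsilon_o^2 .
\end{equation*}
\end{Theorem}
\begin{proof}
The clearing rule attains $1+a+o(a^2)$ within this budget. A better policy would have to lower its error rate, and Lemmas~\ref{lem:channel} and~\ref{lem:queue} limit that gain to $o(a^2)$. Appendix~\ref{app:main} carries out both steps.
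\end{proof}

The gap has a simple meaning. LYRRC departs from the clearing rule only when $Q\ge3$, and this happens with probability $a^2$. To first order, the overspending does not matter.

\begin{Theorem}[Scaling at the Nominal Budget]\label{thm:scaling}
For exponential power costs and any $\rho\in[0,1)$,
\begin{equation*}
D^*(P)-1\cong\DL-1\cong\epsilon_o .
\end{equation*}
For large $M$, the rule of double with $\theta=1+2ma$ attains this scaling with $E[p]\le P$.
\end{Theorem}
\begin{proof}
By~\eqref{equ:small}, $\theta^\nu\to1$. Lemma~\ref{lem:channel}(i) then gives $\epsilon\cong\epsilon_o$, so eventually $\epsilon/(1-\epsilon)\le2a$. By Lemma~\ref{lem:rules}, the power is at most $P(1+2ma)/\theta=P$, and $D-1\cong\epsilon_o$. Theorem~\ref{thm:lower} and~\eqref{equ:lyrrc} give the rest.
\end{proof}

\section{Multi-user Extension}\label{sec:mu}
In~\cite[Section~V]{du}, the base-station uses zero-forcing, and the interference caused by estimation errors is replaced by the constant $K/\tau$. This decouples the users. Each then has an exponential power cost. The effective gain of User $k$ is the geometric mean over subcarriers of
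\begin{equation*}
\kappa_n=\Big\{M\big[(\hat{\mathbf H}_n^H\hat{\mathbf H}_n)^{-1}\big]_{kk}\Big\}^{-1}.
\end{equation*}
The estimated $M\times K$ channel matrices $\hat{\mathbf H}_n$ are independent. They have independent columns, the $k$-th being $\mathcal{CN}(\mathbf 0,\sigma[k]\mathbf I)$.

\begin{Theorem}\label{thm:mu}
In the decoupled multiuser model with fixed $K\ge1$, $\tau>0$ and $\rho[k]\in[0,1)$, Theorems~\ref{thm:lower}--\ref{thm:scaling} hold for each user.
\end{Theorem}
\begin{proof}
We only need~\eqref{equ:eta}, and the argument is standard~\cite{wsg,ghp}. By the Schur complement formula, $M\kappa_n$ is the squared norm of the projection of column $k$ onto the orthogonal complement of the other columns. That subspace is independent of column $k$ and almost surely has dimension $d$. So $M\kappa_n/\sigma[k]$ is a sum of $d$ independent unit exponentials.
\end{proof}

This includes the latency scaling of~\cite[Theorem~4]{du} with its original error rate and budget. We make no claim about the coupled system. There, $K/\tau$ is derived as a bound for data powers below the pilot power, and frames sent at rate $2$ may violate this condition.

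\section{Counterexamples to the Printed Statement}\label{sec:counter}
\subsection{Single User with Estimation Error}
Let $c>0$ and $h=1+1/\beta$. By~\eqref{equ:power},
\begin{equation}
p<\infty\quad\Longleftrightarrow\quad m^{S-1}<\theta h . \label{equ:ceiling}
\end{equation}
The power calculation in~\cite[Appendix~C]{du} uses our $\epsilon_o$. The definition printed in~\cite[(22)]{du} has $1/(\gamma p_\tau\tau)$ in place of $c$, so it is $\tilde\epsilon_o=\epsilon(\tilde\theta)$ for a constant $\tilde\theta>1$. In both versions $\theta$ is constant. If $\rho>0$, then~\eqref{equ:ceiling} fails at $S=2$ for large $M$, and LYRRC cannot be run. Its latency formula does not describe the optimum either.

\begin{Theorem}[Scaling with Estimation Error]\label{thm:su}
For fixed $c>0$ and $\rho\in(0,1)$,
\begin{equation*}
D^*(P)-1\cong\frac{\rho\log M}{2\log(1+1/\beta)}\,\epsilon_o=o(\tilde\epsilon_o).
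\end{equation*}
\end{Theorem}
\begin{proof}
By~\eqref{equ:ceiling}, the backlog from one failure takes about $\log m/\log h$ frames to drain. Appendix~\ref{app:su} derives matching bounds from this.
\end{proof}

With the printed error rate, the gap is therefore
\begin{equation*}
1+\frac{\tilde\epsilon_o}{1-2\tilde\epsilon_o}-D^*(P)\cong\tilde\epsilon_o ,
\end{equation*}
and not $\tilde\epsilon_o^2$. Theorems~1 and~3 of~\cite{du} also fail, since $D^*(P)-1=o(\tilde\epsilon_o)$. With $\epsilon_o$ in place of $\tilde\epsilon_o$, the gap is eventually negative. Thus~\eqref{equ:claim} is false in both versions.\footnote{Accepting negative values of~\eqref{equ:power} as powers does not help. The clearing rule would then be feasible for all small $\theta$, so $D^*(P)=1$ and the gap would again be of first order.}

\subsection{Unmatched Power}
\begin{proposition}\label{prop:budget}
For exponential power costs, $N=1$ and $\rho\in(0,1)$, we have $D^*(P)\ge1+a+2a^2>\DL$ for large $M$.
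\end{proposition}
\begin{proof}
A policy that respects $P$ must pay for its retransmissions by raising its error rate; see Appendix~\ref{app:budget}.
\end{proof}

So $\PL$ cannot in general be replaced by $P$ in Theorem~\ref{thm:main}. The one-sided bound $\DL-D^*(P)\le a^2/(1-a)$ of~\cite[Appendix~C]{du} does hold, by Theorem~\ref{thm:lower} and~\eqref{equ:lyrrc}.

\section{Conclusion}\label{sec:conclusion}
For exponential power costs and equal average power, clearing the buffer is optimal up to $o(\epsilon_o^2)$. The $\epsilon_o^2$ gap of LYRRC is then the difference between the means of two geometric distributions. In the single-user model with fixed estimation error and positive utilization, the rate ceiling prevents quick recovery from a failure, and the minimum excess latency has order $\epsilon_o\log M$. These are asymptotic results and do not address the finite-array experiments of~\cite{du}.

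\appendices
\section{Proofs of Lemmas~\ref{lem:channel}--\ref{lem:rules}}\label{app:lemmas}
{\sl Lemma~\ref{lem:channel}:}
By~\eqref{equ:eta} and~\eqref{equ:eps}, $\epsilon(\theta)=\Prob[\prod_nG_n\le(\theta y)^N]$, where $y=(m/\sigma)(b/(\gamma P)+c)=o(M)$. Substituting $g_n=\theta u_n$ gives
\begin{equation*}
\frac{\epsilon(\theta)}{\theta^\nu}=\int_{u_n>0,\ \prod_n u_n\le y^N}\ \prod_{n=1}^N\frac{u_n^{d-1}e^{-\theta u_n}}{(d-1)!}\,\mathrm du ,
\end{equation*}
which proves (i). Since $E[G_n^{1-d}]=1/(d-1)!$, Markov's inequality for $\prod_nG_n^{1-d}$ gives
\begin{equation}
\epsilon(\theta)\le\left[\frac{(\theta y)^{d-1}}{(d-1)!}\right]^N\le\left(\frac{e\theta y}{d-1}\right)^{N(d-1)} . \label{equ:markov}
\end{equation}
The last base tends to $0$, which proves (ii).

{\sl Lemma~\ref{lem:queue}:}
Taking expectations in~\eqref{equ:queue} gives $(1-\epsilon)E[S]=1$, hence~\eqref{equ:identity}. Let $J$ be the indicator of $Q\ge2$. A failure forces $J=1$ in the next frame, so $E[J]\ge\epsilon$. Since $S-1\ge J-U$,
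\begin{equation*}
m^{S-1}\ge m^J(1-U\log m)\ge1+(m-1)J-m^2U .
\end{equation*}
Taking expectations gives~\eqref{equ:saving}.

{\sl Lemma~\ref{lem:rules}:}
Both chains live on $\{1,2,\dots\}$ and move up by one on failure. Under the rule of double, a success leads to $\max(Q-1,1)$. The balance equations $\epsilon\pi_i=(1-\epsilon)\pi_{i+1}$ give $\Prob[Q>i]=(\epsilon/(1-\epsilon))^i$. Under the clearing rule, a success leads to $1$, so $\Prob[Q>i]=\epsilon^i$. The four formulas are the corresponding geometric sums.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
A policy meets the budget $\PL$ exactly when $E[m^{S-1}]\le\theta w$. Take $M$ large.

{\sl Achievability:}
Use the clearing rule with $\theta=1+2m^2a^2$. By~\eqref{equ:small}, $\theta^\nu=1+o(a)$, so Lemma~\ref{lem:channel}(i) gives $\epsilon=\epsilon_o+o(a^2)$. In particular $\epsilon\le\epsilon_o+a\epsilon_o=a$. By Lemma~\ref{lem:rules},
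\begin{equation*}
E[m^{S-1}]\le1+\frac{(m-1)a}{1-ma}\le w+2m^2a^2\le\theta w ,
\end{equation*}
and $D=1/(1-\epsilon)=1+a+o(a^2)$.

{\sl Converse:}
Take any policy within the budget with $D<1+a$, and put $\Delta=a-\epsilon/(1-\epsilon)$. By~\eqref{equ:identity},
\begin{equation*}
D=1+a-\Delta+E[U].
\end{equation*}
Hence $0\le E[U]<\Delta$, so $\epsilon<\epsilon_o$ and $\theta<1$. Also $a-\epsilon=\Delta+\epsilon^2/(1-\epsilon)\le\Delta+a^2$. The budget and~\eqref{equ:saving} give
\begin{align*}
1-\theta\le w-\theta w&\le(m-1)(a-\epsilon)+m^2\Delta\\
&\le2m^2(\Delta+a^2).
\end{align*}
Lemma~\ref{lem:channel}(i) gives $\epsilon/\epsilon_o\ge\theta^\nu\ge1-\nu(1-\theta)$. Therefore
\begin{equation*}
\Delta=a\,\frac{1-\epsilon/\epsilon_o}{1-\epsilon}\le2a\nu(1-\theta)\le4\nu m^2a\,(\Delta+a^2).
\end{equation*}
By~\eqref{equ:small}, $\Delta=o(a^2)$ uniformly over these policies. Thus $D^*(\PL)=1+a+o(a^2)$. Subtracting this from~\eqref{equ:lyrrc} leaves $a^2+o(a^2)\cong\epsilon_o^2$.

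\section{Proof of Theorem~\ref{thm:su}}\label{app:su}
{\sl A constant margin is expensive:}
We have $\epsilon(\theta)\ge\Prob[G_1\le\theta y]^N\ge[e^{-\theta y}(\theta y)^d/d!]^N$. Dividing by the first bound in~\eqref{equ:markov} at margin $1$ gives
\begin{equation}
\epsilon(\theta)/\epsilon_o\ge\big(\theta^de^{-\theta y}y/d\big)^N . \label{equ:steep}
\end{equation}
For fixed $\theta>1$ this grows exponentially in $M$. In particular, $\epsilon_o\log M=o(\tilde\epsilon_o)$.

{\sl Capped rules:}
For an integer $\ell\ge1$ with $(\ell+1)\epsilon<1$, consider $S=\min(Q,1+1/\ell)$ started at $Q=1$. The integer $Z=\ell(Q-1)$ moves to $Z+\ell$ on failure and to $\max(Z-1,0)$ on success. A reflected random walk with bounded steps and negative drift converges in law to a steady state with an exponential tail~\cite{asmussen}. So we may set the mean changes of $Z$ and $Z(Z+1)$ to zero:
\begin{align*}
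\epsilon\ell&=(1-\epsilon)\Prob[Z>0],\\
\epsilon\ell\,(2E[Z]+\ell+1)&=2(1-\epsilon)E[Z].
\end{align*}
It follows that
\begin{equation}
\Prob[Z>0]=\frac{\ell\epsilon}{1-\epsilon},\quad D-1=\frac{(\ell+1)\epsilon}{2(1-(\ell+1)\epsilon)} . \label{equ:capped}
\end{equation}
In both uses below, $\ell=O(\log M)$ and $\theta$ is bounded, so $(\ell+1)\epsilon\to0$ by Lemma~\ref{lem:channel}(ii).

{\sl Achievability:}
Fix $g\in(1,h)$. Use the capped rule with $\ell=\lceil\log m/\log g\rceil$ and $\theta=1+M^{-2}$. Then $\epsilon\cong\epsilon_o$ by Lemma~\ref{lem:channel}(i). A frame with $Z=0$ costs at most $P/\theta$. Any other frame costs at most the constant $P/((1+\beta)/g-\beta)$. So $E[p]\le P/\theta+O(\ell\epsilon)\le P$ for large $M$. By~\eqref{equ:capped}, $D-1\cong\epsilon_o\log m/(2\log g)$. Now let $g\uparrow h$.

{\sl Converse:}
Fix $g>h$ and take a policy with finite latency and $E[p]\le P$. Theorem~\ref{thm:lower} gives $\epsilon\ge\epsilon_o$. If $\theta\ge g/h$, then $D-1\ge\epsilon(g/h)$ by~\eqref{equ:identity}. By~\eqref{equ:steep}, this eventually exceeds any fixed multiple of $\epsilon_o\log m$.

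If $\theta<g/h$, then~\eqref{equ:ceiling} forces $S\le1+1/\ell$ almost surely, with $\ell=\lfloor\log m/\log g\rfloor$. Run the policy from its steady state, and the capped rule from $Q=1$, with the same indicators $I_t$. The capped update $Q+1-I_t\min(Q,1+1/\ell)$ is nondecreasing in $Q$. By induction, the capped queue is never the longer one. Letting $t\to\infty$ and using~\eqref{equ:capped},
\begin{equation*}
D-1\ge\frac{(\ell+1)\epsilon}{2}\ge\frac{\epsilon_o\log m}{2\log g}.
\end{equation*}
Letting $g\downarrow h$ finishes the proof.

\section{Proof of Proposition~\ref{prop:budget}}\label{app:budget}
Suppose a policy has $E[p]\le P$ and $D<1+a+2a^2$. Theorem~\ref{thm:lower} gives $\epsilon\ge\epsilon_o$, so $E[U]<2a^2$ by~\eqref{equ:identity}. Since $m\to\infty$, the budget, \eqref{equ:saving} and~\eqref{equ:small} give, for large $M$,
\begin{equation*}
\theta\ge1+(m-1)\epsilon_o-2m^2a^2\ge1+2a .
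\end{equation*}
The Gamma density increases on $[0,d-1]$, and eventually $2y\le d-1$. So for $N=1$ the function $\epsilon(\cdot)$ is convex on $[0,2]$ and vanishes at $0$. Hence $\epsilon\ge\epsilon(1+2a)\ge(1+2a)\epsilon_o$. Then~\eqref{equ:identity} gives $D\ge1+a+2a^2$, a contradiction.

\end{document}
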